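# Locating a Planar Frontier Under Asymmetric Observation Error: A Threshold at Half a Turn

Claude

*Autonomous unpublished manuscript*

A bivariate density drops to zero along a twice differentiable frontier, near which it is Lipschitz. It is observed with additive error of small size $\sigma$. The error density is unknown, compactly supported and unimodal, with $s\ge2$ bounded derivatives and a nondegenerate mode at the origin. Hall and Simar (2002) stated that under such errors a smooth frontier can be located to within $O(\sigma^2)$. We show that whether any method can do this depends on the angle $\alpha$ through which the normal to the frontier turns. Let the sample size satisfy $n\ge\sigma^{-3/2-\gamma}$ for some $\gamma>0$. If $0<\alpha<\pi$, the minimax error has exact order $\sigma\{(\pi-\alpha)/\log(1/\sigma)\}^{s-1}$, and knowing the distribution of the data exactly would not improve it. If $\pi\le\alpha\le2\pi$ and $s>3$, the systematic error has exact order $\sigma^2$. In that case we find the minimax rate jointly in $n$ and $\sigma$, and attain it by a tomographic method.

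KEY WORDS: Deconvolution; Frontier estimation; Limited-angle tomography; Minimax rate; Mode; Partial identification; Ridge line.

## 1. INTRODUCTION

Let $X_1,\ldots,X_n$ be independent copies of $X=Y+Z$, where $Y$ and $Z$ are independent random points in the plane. The density of $Y$ falls abruptly to zero along a smooth curve $\mathcal C$, which is to be estimated. The error is $Z=\sigma W$, where $\sigma$ is small. The density $g$ of $W$ is unknown, compactly supported and unimodal, and it need not be symmetric.

Some centering convention is needed, and Hall and Simar (2002) put the mode of $g$ at the origin. On the line, they showed that the steepest point of the density of $X$ then lies within $O(\sigma^2)$ of the endpoint of $Y$. Their result (R) asserts the same accuracy in the plane, for the ridge line of the gradient.

There is a difference between the two problems. A short piece of frontier responds, to first order, only to the component of the error along its normal. The mode of a bivariate density is not determined by any one component. This suggests a question that has no univariate counterpart: how far must a frontier bend before the data reveal where it is?

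The answer is half a turn. Suppose that $g$ has $s\ge2$ bounded derivatives and that the normal turns through an angle $\alpha$. Under the conditions of Section 2.2, the best attainable accuracy when $0<\alpha<\pi$ is of order
$$\sigma\left\{\frac{\pi-\alpha}{\log(1/\sigma)}\right\}^{s-1},$$
however large the sample. When $s=2$ this improves on the order $\sigma$ of the error itself by only one logarithm. Once $\alpha$ reaches $\pi$ the gain becomes a power of $\sigma$, and if $s>3$ the order $\sigma^2$ is attained in sufficiently large samples. Thus result (R) is incorrect as stated, and below the threshold no other estimator can restore it. A frontier that is the graph of a function with bounded slope, as is usual in productivity analysis, is always below the threshold.

Most work on noisy boundaries assumes more about the error. Its distribution is known in Goldenshluger and Tsybakov (2004), Delaigle and Gijbels (2006), and Brunel, Klusowski, and Yang (2021). It is known up to a variance in Kneip, Simar, and Van Keilegom (2015), and symmetric in Florens, Simar, and Van Keilegom (2020). Gassiat, Le Corff, and Lehéricy (2022) and Capitao-Miniconi, Gassiat, and Lehéricy (2023) allow an unknown multivariate error with independent blocks of coordinates. They recover the signal, or its support, up to translation. Here the coordinates may be dependent, and the translation is the hard part.

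The closest idea is due to Cho, Paris, Horn, and Freeman (2011). They recovered the blur in a photograph by treating edge profiles as Radon projections, and noted that edges of many orientations are needed. The instability of tomography from a limited range of angles is classical (Davison 1983; Natterer 1986; Quinto 1993). There, however, exact data still determine a compactly supported function. The main new step below shows that the nearly invisible part of the error can be transferred to the density of $Y$ exactly, without violating positivity, unimodality or the support constraint. Instability then becomes nonidentifiability, of an order that we determine.

## 2. METHODOLOGY

### 2.1 A Simple Case: The Frontier Is Straight

Suppose that, locally, the density $f_Y$ equals a constant $f_0$ where $\nu\cdot y\le0$ and vanishes elsewhere, $\nu$ being a unit vector. Near the frontier,
$$f_X(x)=f_0\,P(\sigma\,\nu\cdot W\ge\nu\cdot x),\qquad |\nabla f_X(x)|=f_0\,\sigma^{-1}g_\nu(\nu\cdot x/\sigma),\tag{1}$$
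where $g_\nu$ is the density of $\nu\cdot W$. The ridge is therefore displaced from the frontier by $\sigma$ times the mode of $g_\nu$.

That mode need not be zero. Take $\nu=(0,1)$ and
$$g(z)\propto(1-|z|^2)_+^4\,(1+\eta z_1^2z_2),$$
with $\eta>0$ small. This density is log-concave, has three continuous derivatives, and has a nondegenerate mode at 0. Its marginal $g_\nu$ is log-concave, and $g_\nu'(0)$ is a positive multiple of $\int_{-1}^1z_1^2(1-z_1^2)^4\,dz_1$. The displacement is thus a nonzero constant multiple of $\sigma$, contrary to (R).

The difficulty lies in Appendix A.2 of Hall and Simar (2002). The integral of a derivative of $g$ over a half-plane is an integral along the bounding line, and cannot be expressed through values at the origin. Their univariate results are not at issue.

### 2.2 Curved Frontiers

Write $D_r$ for the closed disc of radius $r$ about the origin. Let $\|\cdot\|_s$ be the Hölder norm of order $s$, taken to be the $C^s$ norm when $s$ is an integer. Throughout, $s\ge2$ is fixed, and $M$ is a fixed number exceeding a constant that depends only on $s$.

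Our conditions on $Y$, labeled (C$_1$), are as follows.

- (a) $f_Y$ vanishes outside a closed set $\mathcal Y$ with $C^2$ boundary $\mathcal C$. Each point of $\mathcal C$ is touched by a disc of radius $1/M$ inside $\mathcal Y$ and by another outside.
- (b) $1/M\le f_Y\le M$ on $\mathcal Y\cap D_5$, and $f_Y$ has Lipschitz constant at most $M$ on the part of that set within $1/M$ of $\mathcal C$.
- (c) $\mathcal C\cap D_1$ contains an arc along which the net rotation of the normal is at least $\alpha$.

Our conditions on the error, labeled (C$_2$), are as follows.

- (a) $g$ is supported in $D_1$, and $\|g\|_s\le M$.
- (b) Every set $\{g>t\}$ is connected.
- (c) $g(z)\le g(0)-|z|^2/M$ on $D_1$, and the Hessian of $g$ is at most $-I/M$ on $D_{1/M}$.

A *model* is a pair of distributions satisfying (C$_1$) and (C$_2$). We measure error by the local Hausdorff distance
$$d(\mathcal C,\mathcal C')=\sup_{x\in D_1}|\operatorname{dist}(x,\mathcal C)-\operatorname{dist}(x,\mathcal C')|.$$

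It helps to recenter at the mean. Put $W^\circ=W-EW$ and $Y^\circ=Y+\sigma EW$, and let $\mathcal C^\circ$ be the frontier of $Y^\circ$. The density $g^\circ$ of $W^\circ$ is supported in $D_2$ and has mode $z^\circ=-EW$. Hence
$$\mathcal C=\mathcal C^\circ+\sigma z^\circ.\tag{2}$$
We shall see that $\mathcal C^\circ$ can be estimated accurately whatever the value of $\alpha$. Formula (1) suggests that the data also reveal the projections of $g^\circ$ onto the normals of $\mathcal C$. Opposite normals give the same information, so half a turn supplies every projection.

### 2.3 Empirical Methods

We treat $\sigma$, $s$, $M$ and $\alpha$ as given, and assume that for a fixed $\gamma>0$,
$$n\ge\sigma^{-3/2-\gamma}.\tag{3}$$
Define
$$b=\max\{\sigma,(\sigma n^{-1}\log n)^{1/5}\},\qquad \epsilon=b^2/\sigma.$$
Then $\sigma\le b\le\epsilon\le\sigma^c$ for some $c>0$ and all small $\sigma$.

Let $P_n$ be the empirical distribution. As a pilot estimate, choose any model under which the distribution $\tilde P$ of $X$ satisfies
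$$|P_n(\mathcal R)-\tilde P(\mathcal R)|\le C_0\left[\{\tilde P(\mathcal R)\,n^{-1}\log n\}^{1/2}+n^{-1}\log n\right]\tag{4}$$
for all rectangles $\mathcal R$ of all orientations, where $C_0$ is a large absolute constant. If there is no such model, choose one arbitrarily. Tildes will denote quantities belonging to the pilot.

Appendix A.1 shows that the following hold with probability tending to 1 as $\sigma\to0$, uniformly over models and over $n$ satisfying (3).

- (P$_1$) Within $D_4$, each point of $\mathcal C^\circ$ lies within $O(b^2)$ of a point of $\tilde{\mathcal C}^\circ$, and conversely. At two such points the outward normals differ by $O(b)$, and the densities of $Y^\circ$ and $\tilde Y^\circ$ differ by $O(\epsilon)$.
- (P$_2$) For every normal $\nu$ to $\mathcal C^\circ\cap D_4$ and every real $r$, we have $|Ee^{ir\nu\cdot W^\circ}-Ee^{ir\nu\cdot\tilde W^\circ}|\le Cr^2\epsilon$.

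When $\alpha<\pi$, our estimator is the pilot frontier $\tilde{\mathcal C}$.

When $\alpha\ge\pi$, we re-estimate $z^\circ$ by filtered back-projection from a second sample of size $n$. (Splitting the original sample changes only constants.) Choose an arc $x(u)$ of $\tilde{\mathcal C}^\circ\cap D_2$, parameterized by length, along which the angle $\phi(u)$ of the outward normal $\nu(u)$ has net increase exactly $\pi$. Let $\zeta$ be smooth and even, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $\chi$ be smooth, equal to 1 on $[-2,2]$ and to 0 outside $[-3,3]$. Put
$$K_m(t)=\frac1{4\pi^2}\int|r|\,\zeta(r/m)\,e^{irt}\,dr,\qquad H_z(u,t)=\phi'(u)\,\frac{\partial}{\partial t}\big[\chi(t)K_m\{t-\nu(u)\cdot z\}\big],$$
with $m=\min\{(n\sigma)^{1/(2s+5)},\epsilon^{-1/(s-1)}\}$. Define
$$\hat g(z)=\frac1{n\sigma}\sum_i\frac{H_z(u_i,t_i)}{f_{\tilde Y^\circ}\{x(u_i)\}},\tag{5}$$
where the sum is over data of the form $X_i=x(u_i)+\sigma t_i\nu(u_i)$ with $|t_i|\le3$. Following (2), we take
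$$\hat{\mathcal C}=\tilde{\mathcal C}^\circ+\sigma\hat z,\qquad \hat z=\operatorname*{argmax}_{z\in D_2}\hat g(z).\tag{6}$$
The pilot is a theoretical device, and we do not address its computation.

## 3. LIMITS TO ACCURACY WHEN THE FRONTIER IS A GRAPH

In this section we use the following conditions, labeled (C$_3$).

- (a) $\mathcal Y=\{y:y_2\le\psi(y_1)\}$, where $\psi$ has bounded derivatives of every positive order and $|\psi'|\le\Lambda$, with $\Lambda\ge1$.
- (b) $f_Y=f1_{\mathcal Y}$, where $f$ is positive and infinitely differentiable on the plane, and each partial derivative is bounded in absolute value by a constant multiple of $f$.

For a density or signed measure $v$, let $v_\sigma$ be its image under $z\mapsto\sigma z$. Put $e_1=(1,0)$.

**Result 1.** *Assume (C$_3$), and fix an integer $\beta\ge1$. For all small $\sigma$ there are densities $g_1$ and $g_2$, each satisfying (C$_2$) when centered at its mode, and a density $f_Y(1+q)$ with $\|q\|_\beta\le\sigma^\beta$, such that*
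$$\{f_Y(1+q)\}*(g_1)_\sigma=f_Y*(g_2)_\sigma\tag{7}$$
*throughout the plane, and*
$$\operatorname{mode}(g_1)-\operatorname{mode}(g_2)=\{\Lambda\log(1/\sigma)\}^{1-s}\{c_\sigma e_1+o(1)\}.\tag{8}$$
*Here $c_\sigma$ lies between positive constants depending only on $s$ and $\beta$.*

After centering at the modes, (7) gives two explanations of one distribution of $X$. Their frontiers are translates of each other by $\sigma$ times the vector (8). Assuming any fixed number of bounded derivatives of $f_Y$, or knowing the shape of the frontier, does not remove this ambiguity.

The densities $g_1$ and $g_2$ depend on $\sigma$, whereas Hall and Simar held $g$ fixed as $\sigma\to0$. The obstacle remains in that setting. Call an estimator *equivariant* if translating the data translates the estimate by the same amount.

**Result 2.** *Assume (C$_3$), and that $\mathcal C$ has a nonhorizontal tangent at an interior point of $D_1$. Let $n=n(\sigma)$ be bounded by a power of $1/\sigma$, and let $0<r(\sigma)=o[\sigma\{\log(1/\sigma)\}^{1-s}]$. For every equivariant estimator $\hat{\mathcal C}$ there is a fixed log-concave $g$ satisfying (C$_2$) for which*
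$$\limsup_{\sigma\to0}P\{d(\hat{\mathcal C},\mathcal C)>r(\sigma)\}\ge1/3.$$

## 4. THEORETICAL STATISTICAL PROPERTIES

Define the minimax error $R_n$ as the infimum of those $r$ for which some estimator satisfies $P\{d(\hat{\mathcal C},\mathcal C)\le r\}\ge3/4$ under every model. Define the systematic error $R_\infty$ as the supremum of $d(\mathcal C,\mathcal C')$ over pairs of models that give the same distribution of $X$. Then $R_\infty\le2R_n$ for every $n$.

**Result 3.** *Let $s\ge2$ and $0<\alpha_0\le\alpha<\pi$. For all small $\sigma$, and all $n\le\infty$ satisfying (3),*
$$c\,\sigma\left\{\frac{\pi-\alpha}{\log(1/\sigma)}\right\}^{s-1}\le R_n\le C\,\sigma\left\{\frac{\pi-\alpha}{\log(1/\sigma)}\right\}^{s-1}.\tag{9}$$
*The positive constants $c$ and $C$ depend only on $s$, $M$, $\gamma$ and $\alpha_0$, although how small $\sigma$ must be depends also on $\alpha$. The pilot frontier attains the upper bound.*

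**Result 4.** *Let $s>3$ and $\pi\le\alpha\le2\pi$. As $\sigma\to0$, we have $R_\infty\asymp\sigma^2$ and, uniformly in $n$ satisfying (3),*
$$R_n\asymp\sigma^2+\left(\frac{\sigma\log n}{n}\right)^{2/5}+\sigma\,(n\sigma)^{-(s-1)/(2s+5)}.\tag{10}$$
*The estimator (6) attains this rate. If instead $2\le s\le3$, then $R_n=O(\sigma^{1+c})$ for some $c>0$.*

We have not found the exact order in the last case.

The three terms in (10) come from nonidentifiability, from estimating the shape of the curve, and from estimating $z^\circ$, respectively. If $s\ge8$ and $n/\log n\ge\sigma^{-4}$, the first term dominates. This is essentially the sample size that Hall and Simar required on the line.

By (P$_1$), the mean-centered frontier $\mathcal C^\circ$ can be estimated to within $O\{\sigma^2+(\sigma n^{-1}\log n)^{2/5}\}$ for every $\alpha$. The slow rate (9) is therefore due entirely to the offset between the mode and the mean of the error. Centering at the mode is natural on the line. In the plane, unless the frontier makes a half turn, it forfeits all but a logarithmic part of the gain over order $\sigma$.

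## APPENDIX: PROOFS OF MAIN THEORETICAL RESULTS

Below, $c$ and $C$ are generic positive constants and $\sigma$ is small. When a constructed error density has mode $z\ne0$, we obtain a model by passing to $(Y+\sigma z,W-z)$.

### A.1 Derivation of (P$_1$) and (P$_2$)

Rectangles form a Vapnik–Chervonenkis class. By the relative deviation inequality (Boucheron, Bousquet, and Lugosi 2005, thm. 5.1), the true distribution $P$ satisfies (4), with $C_0/2$ in place of $C_0$, with probability tending to 1 uniformly. On this event a pilot satisfying (4) exists, and can be chosen measurably from a countable family that is dense in total variation.

The densities are bounded by $M$, and $n^{-1}\log n\le b\sigma\epsilon^2$. Hence
$$|P(\mathcal R)-\tilde P(\mathcal R)|\le C\epsilon\,b\sigma\tag{A.1}$$
for rectangles of area $O(b\sigma)$ in $D_{4.9}$. We use the mean-centered versions of both models. Each step below gives up a small fixed margin, so that the conclusions hold in $D_4$.

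*Step 1: A rough comparison.* Fix $x\in\mathcal C^\circ$, with unit tangent $\tau$ and outward normal $\nu$. Write nearby points as $x+a\tau+\sigma t\nu$. Let $\mathcal R^\pm$ be the rectangles $|a|\le b/2$, $4\le\pm t\le5$. Because $b^2=o(\sigma)$ and $|W^\circ|\le2$, we have $P(\mathcal R^-)\ge b\sigma/M$ and $P(\mathcal R^+)=0$.

By (A.1), the $2\sigma$-neighborhood of $\mathcal R^-$ meets the pilot support, and that of $\mathcal R^+$ meets its complement. So $\tilde{\mathcal C}^\circ$ contains a point with $|a|\le3b$ and $|t|\le7$. The same holds with the models interchanged.

The touching discs now force the two curves to have nearly parallel tangents. In a fixed neighborhood of $x$, both are therefore graphs over the tangent at $x$, with bounded second derivatives. The supports lie on the same side, as we see by applying (A.1) to a copy of $\mathcal R^-$ at a small fixed depth.

The difference $\Delta$ of the two graphs is $O(\sigma)$ on a set whose gaps are $O(b)$. Linear interpolation gives $\Delta=O(\sigma+b^2)=O(\sigma)$ throughout. Since $\Delta''$ is bounded,
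$$|\Delta'|\le C\sup|\Delta|^{1/2}.\tag{A.2}$$
The pilot curve thus has height $\sigma t_0+\lambda a+O(a^2)$, where $t_0=O(1)$ and $\lambda=O(\sigma^{1/2})$.

*Step 2: Profiles.* Let $U$ be uniform on $[-\frac12,\frac12]$ and independent of $\tilde W^\circ$, and put
$$V=t_0+\nu\cdot\tilde W^\circ+\lambda(bU/\sigma-\tau\cdot\tilde W^\circ).$$
Then $EV=t_0$. Since $\lambda b/\sigma=O(\epsilon^{1/2})$, there is a constant $T\ge4$ with $|V|\le T/2$.

For $|t|\le T$, let $\mathcal R_t$ be the rectangle with $|a|\le b/2$ and heights between $\sigma t$ and $\sigma T$. Replace each support by its tangent half-plane, and each density by its boundary value $f_0$ or $\tilde f_0$ at $a=0$. This alters the probability of $\mathcal R_t$ by $O(b^3+b^2\sigma)=O(\epsilon b\sigma)$. Integrating over $\mathcal R_t$ and using (A.1), we obtain
$$f_0\,E(\nu\cdot W^\circ-t)_+=\tilde f_0\,E(V-t)_++O(\epsilon).\tag{A.3}$$
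For $t\le-T/2$ this reads $-f_0t=\tilde f_0(t_0-t)+O(\epsilon)$. Two such values of $t$ give $\tilde f_0-f_0=O(\epsilon)$ and $t_0=O(\epsilon)$.

As $x$ was arbitrary, $\Delta=O(\sigma\epsilon)=O(b^2)$. Then (A.2) improves the bound on $\lambda$ to $O(b)$. This proves (P$_1$).

*Step 3: Characteristic functions.* We now have $V=\nu\cdot\tilde W^\circ+O(\epsilon)$. By (A.3),
$$E(\nu\cdot W^\circ-t)_+-E(\nu\cdot\tilde W^\circ-t)_+=O(\epsilon).$$
For $|v|\le2$, the function $e^{irv}$ equals an affine function of $v$ minus $r^2\int_{-2}^2(v-t)_+e^{irt}\,dt$. Both errors have mean zero, so (P$_2$) follows.

### A.2 Derivation of Result 1

We construct a signed measure $\kappa$ that barely changes $f_Y$ but moves the mode of a suitable error density. Identity (7) will then follow from associativity of convolution. Constants in Step 2 may depend on $f$, $\psi$, $\Lambda$ and $\beta$.

*Step 1: The measure $\kappa$.* Put
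$$J=4\beta+2,\quad k=\lceil J\log_2(1/\sigma)\rceil,\quad\rho=\frac1{100},\quad\ell=\frac{\rho}{2\Lambda},\quad h=\frac{\ell}{8k},\quad m=\frac\pi h.$$
Thus $2^{-k}\le\sigma^J$ and $m\asymp\Lambda\log(1/\sigma)$, with constants depending only on $J$.

Let $B$ be the density of the mean of $4k$ independent uniform variables on $[-\frac12,\frac12]$. Such cutoffs are standard (Hörmander 1983, sec. 1.3). Letting each derivative fall on a different uniform factor gives
$$\sup|B^{(j)}|\le(8k)^{j+1},\qquad j\le4k-2.\tag{A.4}$$
Put $A(a)=\ell^{-1}B(a/\ell)$ and $p_2(u)=\rho^{-1}B(u/\rho+3/2)$. Let $p_1$ be the density proportional to $(4\ell^2-a^2)_+$.

Let $\mu$ be the $k$-fold convolution of $(2\delta_0-\delta_h-\delta_{-h})/4$, where $\delta_a$ is unit mass at $a$. It is symmetric and supported in $[-\ell/8,\ell/8]$, with mass 0 and total variation 1. Also
$$\int e^{ima}\,d\mu(a)=1,\qquad\Big|\int F\,d\mu\Big|\le(h/2)^{2k}\sup_{|a|\le\ell/8}|F^{(2k)}(a)|.\tag{A.5}$$
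Define measures on the plane by
$$w=\mu\otimes p_2,\qquad p=p_1\otimes p_2,\qquad\kappa=(1-2^{-k})\delta_0+2^{-k}p-w.$$
Then $\kappa$ has mass 1. All three are supported in $D_{1/32}\cap\{z:z_2\le-\Lambda|z_1|\}$. Translation by a vector in this cone maps $\mathcal Y$ into itself. Hence $f_Y*w_\sigma$ and $f_Y*\kappa_\sigma$ vanish outside $\mathcal Y$.

*Step 2: The effect on $f_Y$.* We claim that
$$|f_Y*w_\sigma(x)|\le Ck^C\sigma^Jf(x).\tag{A.6}$$
Fix $x$, and put $t_0=\{x_2-\psi(x_1)\}/\sigma$. For $0\le r\le\sigma$ define
$$T(a,r)=t_0-a\int_0^1\psi'(x_1+ray)\,dy,\qquad\Phi(a,r)=\int_{T(a,r)}^\infty f(x_1+ra,\,x_2-ru)\,p_2(u)\,du.$$
Then $f_Y*w_\sigma(x)=\int\Phi(a,\sigma)\,d\mu(a)$.

Expand $\Phi$ in powers of $r$ up to degree $J-1$, holding $t_0$ fixed. By (C$_3$), $f$ changes by only a bounded factor over bounded distances. Together with (A.4), this shows that the remainder at $r=\sigma$ is at most $Ck^J\sigma^Jf(x)$.

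Each coefficient in the expansion is a combination, with weights $O\{f(x)\}$, of a bounded number of functions
$$a^i\,Q_j^{(l)}\{t_0-\psi'(x_1)a\},\qquad\text{where }Q_j(t)=\int_t^\infty u^jp_2(u)\,du,$$
with $i\le2J$ and $j,l\le J$. By Leibniz's rule and (A.4), the $2k$th derivative in $a$ of such a function is at most $Ck^C(8\Lambda k/\rho)^{2k}$ for $|a|\le1$. By (A.5), its integral against $\mu$ is at most $Ck^C4^{-2k}$. This proves (A.6).

The function $\Psi=f_Y*(2^{-k}p-w)_\sigma$ therefore satisfies $|\Psi|\le Ck^C\sigma^Jf$. It is a horizontal convolution, with a measure of total variation at most 2 and support of length $O(\sigma)$, of the function
$$x\mapsto\int_{\{x_2-\psi(x_1)\}/\sigma}^\infty f(x_1,x_2-\sigma u)\,p_2(u)\,du.$$
So its derivatives of order up to $2\beta$ are bounded by $C(k/\sigma)^{2\beta}f$.

Apply the interpolation inequality $\|\Psi\|_\beta\le C\|\Psi\|_0^{1/2}\|\Psi\|_{2\beta}^{1/2}$ on unit discs. The derivatives of order up to $\beta$ are then bounded by $Ck^C\sigma^{\beta+1}f$. Consequently
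$$f_Y*\kappa_\sigma=f_Y(1+q),\qquad q=\Psi/f-2^{-k},\qquad\|q\|_\beta\le\sigma^\beta.$$
This function is nonnegative and has integral 1.

*Step 3: The error densities.* Fix a radial, log-concave, infinitely differentiable density $g_0$ that is supported in $D_{1/2}$ and equals $c_1-c_2|z|^2$ on $D_{1/4}$, where $c_2>0$. Let $\chi_0$ be smooth and radial, equal to 1 on $D_{1/16}$ and to 0 outside $D_{1/8}$. For a small constant $\eta>0$, put
$$v(z)=\eta m^{-s}\chi_0(z)\sin(mz_1),\qquad G=g_0*(A\otimes\delta_0),\qquad g_1=G+v,\qquad g_2=g_1*\kappa.$$
Both $g_1$ and $g_2$ integrate to 1, and (7) holds. Moreover,
$$g_2=(1-2^{-k})G+2^{-k}g_0*(A^*\otimes p_2)+v*\kappa,\qquad A^*=A*p_1-2^kA*\mu.\tag{A.7}$$

We check that $A^*$ is a symmetric unimodal density. The function $A*p_1$ is symmetric and unimodal, and on $|a|\le3\ell/2$ its second derivative is the constant $-c\ell^{-3}$. The even function $2^kA*\mu$ vanishes for $|a|>5\ell/8$. By (A.4) and (A.5), its second derivative is bounded by $2^{-k}(8k/\ell)^3$. Hence $A^*$ is concave on $|a|\le3\ell/2$ and agrees with $A*p_1$ for $|a|>5\ell/8$, which gives the assertion.

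A convolution of symmetric unimodal functions on the line is symmetric and unimodal (Wintner's theorem; see Dharmadhikari and Joag-Dev 1988). So $G$, and each of the first two terms of $g_2$ in (A.7), is nonnegative and nonincreasing in $|z_1|$. Each is also nonincreasing as $z_2$ moves away from $[-2\rho,0]$.

The terms $v$ and $v*\kappa$ are supported in the interior of $D_{1/5}$, and have $\|\cdot\|_s$ norm at most $C\eta$. On $D_{1/5}$, the function $G$ is bounded away from zero and equals a constant minus $c_2|z|^2$. For small $\eta$, both $g_1$ and $g_2$ are therefore nonnegative everywhere and uniformly strongly concave on $D_{1/5}$.

From a point outside $D_{1/5}$, move horizontally toward the axis $z_1=0$ and then, if necessary, vertically, until $D_{1/5}$ is reached. Then move straight to the maximizer in that disc. The density does not decrease along this path, so its upper level sets are connected. The other parts of (C$_2$) follow from strong concavity and closeness to $g_0$.

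*Step 4: The modes.* On $D_{1/32}$ we have
$$\nabla g_1(z)=-2c_2z+\eta m^{1-s}\cos(mz_1)\,e_1.$$
Since $s\ge2$ and $\eta$ is small, this vanishes at a point where $\cos(mz_1)\ge\frac12$. Thus $\operatorname{mode}(g_1)$ is $e_1$ times a number between $\eta m^{1-s}/(4c_2)$ and $\eta m^{1-s}/(2c_2)$.

By the first part of (A.5), $v*w=v$ on $D_{1/32}$. There $v*\kappa=2^{-k}(v*p-v)$. Hence $\nabla g_2(0)=O(2^{-k})$, and so $\operatorname{mode}(g_2)=O(2^{-k})$. This proves (8).

### A.3 Derivation of Result 2

We use the notation of Appendix A.2, but take $J$ so large that $n\sigma^{J-1}\to0$. Let $x$ be the given point of $\mathcal C$. Starting from $g^{[0]}=g_0$, we choose noise levels $\sigma_j\downarrow0$ and densities $g^{[j]}$ in turn.

Given $g^{[j-1]}$, with mode $z^*$, put
$$v(z)=2^{-j}\eta m^{-s}\chi_0(z)\sin\{m(z_1-z_1^*)\}.$$
The two candidates for $g^{[j]}$ are $g^{[j-1]}$ and $g^{[j-1]}+v*w$. Every density so formed lies within $C\eta$ of $g_0$ in $\|\cdot\|_s$, and equals $g_0$ outside $D_{1/5}$. For small $\eta$ it is log-concave, and satisfies (C$_2$) after centering.

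By (A.6), and because $f_Y*w_\sigma$ vanishes outside $\mathcal Y$,
$$\int|f_Y*(v*w)_\sigma|\le Ck^C\sigma^J=o(1/n).$$
The two distributions of the sample $\{Y_i+\sigma W_i\}$ are thus at total variation distance $o(1)$.

Near the origin $v*w=v$. As in Step 4, the modes of the candidates differ by a vector of length at least $c2^{-j}\eta m^{1-s}$, whose direction is within $O(\eta)$ of $e_1$. For small $\eta$ this direction is transverse to $\mathcal C$ at $x$. The parameter
$$\theta(g)=\operatorname{dist}\{x+\sigma z^*,\ \mathcal C+\sigma\operatorname{mode}(g)\}$$
therefore differs between the candidates by more than $4r(\sigma)$ when $\sigma$ is small.

Apply the estimator to $\{Y_i+\sigma W_i\}$, and let $\hat\theta$ be the distance of the result from $x+\sigma z^*$. By equivariance, $|\hat\theta-\theta(g)|$ is at most the value of $d(\hat{\mathcal C},\mathcal C)$ for the mode-centered data. For small $\sigma=\sigma_j$, one candidate gives $|\hat\theta-\theta(g)|>2r(\sigma_j)$ with probability at least $.45$. Take it to be $g^{[j]}$.

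Choose the later noise levels so small that all later perturbations together move the mode by less than $r(\sigma_j)/\sigma_j$, and change the distribution of the sample at level $\sigma_j$ by less than $.1$ in total variation. This is possible because $\|v*w\|_1\to0$ as $\sigma\to0$, where $\|\cdot\|_1$ is the $C^1$ norm. The $g^{[j]}$ converge in $\|\cdot\|_s$, and their limit, centered at its mode, has the required property.

### A.4 Derivation of Result 3

*Lower bound.* Let $\mathcal C$ be the graph of a smooth, even, concave function through the origin. Choose it to turn through the angle $\alpha$ inside $D_{1/2}$, with curvature bounded by an absolute constant, and to be straight thereafter. Take
$$f(y)\propto\exp\{-(1+|y|^2)^{1/2}\},\qquad\Lambda=\max\{1,\tan(\alpha/2)\}\le\frac{\pi}{\pi-\alpha}.$$
Result 1, with $\beta=1$, gives two models with the same distribution of $X$. At an end of the curved arc the normal has first coordinate $\sin(\alpha/2)$. Hence
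$$R_\infty\ge c\sin(\alpha_0/2)\,\sigma\{\Lambda\log(1/\sigma)\}^{1-s}.$$

*Upper bound.* Put $\delta=\pi-\alpha$. Let $\Gamma$ be the difference of the characteristic functions of $W^\circ$ and $\tilde W^\circ$. For $r\ge0$, the function $F(\phi)=\Gamma(r\cos\phi,r\sin\phi)$ is entire, and
$$|F(\phi)|\le2\exp(2r\sinh|\operatorname{Im}\phi|).$$
Put $m=c_3\delta^{-1}\log(1/\epsilon)$, and suppose that $r\le2m$. By (P$_2$), $|F|\le\epsilon^{1/2}$ on a real interval of length $\alpha$, and on its translates by multiples of $\pi$.

Consider one of the remaining gaps, $[\phi_1,\phi_1+\delta]$. Take the disc $|\phi-\phi_1|<2\delta$, slit along $[\phi_1-\alpha_0\delta/\pi,\phi_1]$. By scale invariance, the harmonic measure of the slit from any point of the gap is at least a constant $\omega>0$ depending only on $\alpha_0$.

We use the two-constants theorem (Ransford 1995, sec. 4.3). Suppose that an analytic function is bounded by $B_1\ge1$ in a domain, and by $B_0\le1$ on a part of the boundary whose harmonic measure from a given point is at least $\omega$. Then it is bounded by $B_0^\omega B_1$ at that point. For small $c_3$ this yields
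$$|\Gamma(\xi)|\le2\epsilon^{\omega/2}e^{Cm\delta}\le2\epsilon^{\omega/4},\qquad|\xi|\le2m.$$

Let $g_m^\circ$ be obtained by multiplying the Fourier transform of $g^\circ$ by $\zeta(|\xi|/m)$. The corresponding kernel is rapidly decreasing, and its moments of positive order vanish. So the derivatives of $g_m^\circ-g^\circ$ of order $j<s$ are $O(m^{j-s})$. The same applies to the pilot, and therefore
$$\sup|\nabla g^\circ-\nabla\tilde g^\circ|\le Cm^{1-s}+Cm^3\sup_{|\xi|\le2m}|\Gamma(\xi)|.\tag{A.8}$$
For small $\sigma$ the right side is at most $Cm^{1-s}$.

Both densities are supported in $D_2$, so they too are uniformly close. The first part of (C$_2$)(c) places $\tilde z^\circ$ within $1/M$ of $z^\circ$. The second part then gives
$$|\tilde z^\circ-z^\circ|\le M|\nabla g^\circ(\tilde z^\circ)|\le Cm^{1-s}.$$
By (2) and (P$_1$), $d(\tilde{\mathcal C},\mathcal C)\le C\sigma(\epsilon+m^{1-s})$. Since $\log(1/\epsilon)\asymp\log(1/\sigma)$, we have (9).

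### A.5 Derivation of the Upper Bounds in Result 4

When $\alpha\ge\pi$ there are no gaps, and (P$_2$) bounds the right side of (A.8) by $C(m^{1-s}+m^5\epsilon)$ for any $m\ge1$. Taking $m=\epsilon^{-1/(s+4)}$ gives $R_n=O(\sigma^{1+c})$ for all $s\ge2$.

Now let $s>3$, put $N=n\sigma$, and define $m$ as in Section 2.3. Condition on a pilot satisfying (P$_1$). The touching discs ensure that the chosen arc has bounded length, that $|\phi'|\le M$, and that the coordinates $(u,t)$ are one-to-one for $|t|\le3$. Their Jacobian is $\sigma\{1\pm\sigma t\phi'(u)\}$.

*Bias.* By (P$_1$), the function
$$y\mapsto f_{Y^\circ}\{x(u)+\sigma y\}/f_{\tilde Y^\circ}\{x(u)\}$$
differs from the indicator of $\{\nu(u)\cdot y\le0\}$ by $O(\epsilon)$ in $L^1(D_6)$. Convolving with $g^\circ$, and letting derivatives fall on $g^\circ$, we obtain
$$\{1\pm\sigma t\phi'(u)\}\,\frac{f_X\{x(u)+\sigma t\nu(u)\}}{f_{\tilde Y^\circ}\{x(u)\}}=P\{\nu(u)\cdot W^\circ>t\}+e_u(t),$$
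where $\|e_u\|_s\le C\epsilon$ on $[-3,3]$.

The first term contributes to $E\hat g(z)$ the amount
$$\int\phi'(u)\,EK_m\{\nu(u)\cdot(W^\circ-z)\}\,du.$$
Changing variable to $\phi$, which does not require monotonicity, turns this into an integral over an interval of length $\pi$. By Fourier inversion in polar coordinates it equals $g_m^\circ(z)$. Integrating the second term by parts gives
$$E\hat g(z)-g_m^\circ(z)=-\int\phi'(u)\,\{K_m*(\chi e_u')\}\{\nu(u)\cdot z\}\,du.\tag{A.9}$$

The kernel $K_m$ is even, has integral zero, and satisfies $|K_m(t)|\le C/t^2$ uniformly in $m$. Thus
$$K_m*F(y)=\tfrac12\int K_m(t)\{F(y+t)+F(y-t)-2F(y)\}\,dt$$
is bounded by $C\|F\|_{s-2}$, because $s-2>1$. Apply this to $\chi e_u'$ and to its derivative. The right side of (A.9) and its gradient are then $O(\epsilon)$ throughout the plane.

That function has spectrum in $D_{2m}$. By Bernstein's inequality for band-limited functions, its Hessian is $O(m\epsilon)=o(1)$. Hence
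$$\|E\hat g-g^\circ\|_2\to0,\qquad|\nabla E\hat g(z^\circ)|\le C(m^{1-s}+\epsilon),$$
where $\|\cdot\|_2$ is the $C^2$ norm.

*Stochastic error.* A derivative of $\hat g$ of order $j$ is an average of $n$ independent terms. Each is bounded by $Cm^{3+j}/\sigma$ and has variance at most $Cm^{5+2j}/\sigma$.

Apply Bernstein's exponential inequality on a grid whose size is a power of $N$. Such a grid suffices, because $m\le N$ and $\sigma^{-1}\le N^2$. With probability tending to 1, the $C^2$ norm of $\hat g-E\hat g$ on $D_2$ is at most
$$C\{(m^9N^{-1}\log N)^{1/2}+m^5N^{-1}\log N\}=o(1).$$
On this event $\hat z$ lies within $1/M$ of $z^\circ$, and $\hat g$ is strongly concave there. So $|\hat z-z^\circ|\le2M|\nabla\hat g(z^\circ)|$.

By Chebyshev's inequality, with conditional probability at least $7/8$,
$$|\hat z-z^\circ|\le C\{m^{1-s}+\epsilon+(m^7/N)^{1/2}\}\le C\{\epsilon+N^{-(s-1)/(2s+5)}\}.$$
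Together with (2), (P$_1$) and $\sigma\epsilon=b^2$, this gives the upper bound in (10). Letting $n\to\infty$ gives $R_\infty=O(\sigma^2)$.

### A.6 Derivation of the Lower Bounds in Result 4

All three constructions start from the uniform distribution on $D=D_{1/2}$.

*The term $\sigma^2$.* Let $V$ be the density proportional to $(1-4|z|^2)_+^p$, where $p>s+3$ is an integer. Consider the operator
$$L_\eta=1+\lambda^{-2}\nabla^2+\eta\,\partial_1.$$
With $y=1-4|z|^2$, the function $L_0V$ is, on $D$, a positive multiple of
$$y^{p-2}\{y^2-16\lambda^{-2}p^2y+16\lambda^{-2}p(p-1)\}.$$
Take $\lambda\in[\lambda_0,\lambda_0+1]$, with $\lambda_0$ a large constant. The displayed expression is then at least $cy^{p-2}$, and its derivative in $y$ is at least $cy^{p-3}$, since the quadratics involved have negative discriminants.

The term $\eta\,\partial_1V$ is $O(\eta y^{p-1})$, with gradient $O(\eta y^{p-2})$. For small $\eta\ge0$, therefore, $L_\eta V$ is a density that decreases along rays for $|z|\ge C\eta$ and is strongly concave near 0. It satisfies (C$_2$) after centering. Because $\partial_1^2V(0)\ne0$, its mode is at a distance of exact order $\eta$ from the origin.

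We now use a function familiar from the Pompeiu problem (Zalcman 1980). Let $J_0$ and $J_1$ be the Bessel functions, and choose $\lambda\in[\lambda_0,\lambda_0+1]$ with $J_1\{\lambda/(2\sigma)\}=0$. Put
$$u(x)=\left[1-\frac{J_0(\lambda|x|/\sigma)}{J_0\{\lambda/(2\sigma)\}}\right]1_D(x).$$
Both $u$ and its gradient vanish on the boundary of $D$. Hence $(1+\sigma^2\lambda^{-2}\nabla^2)u=1_D$ in the sense of distributions. Moving differential operators across the convolution gives
$$1_D*(L_\eta V)_\sigma=(1_D+\eta\sigma\,\partial_1u)*(L_0V)_\sigma.$$

The usual Bessel asymptotics give $|J_0\{\lambda/(2\sigma)\}|\asymp\sigma^{1/2}$. They also give $\sigma|\nabla u|\le C\sigma^{-1/2}$ on $D$, and show that the second derivatives of $u$ are $O(\sigma^{-2})$ for $\frac14\le|x|<\frac12$.

Take $\eta=c\sigma$. Then $1_D+\eta\sigma\,\partial_1u$ equals $1+O(\sigma^{1/2})$ on $D$, has the same integral as $1_D$, and is uniformly Lipschitz near the boundary. We have two models with the same distribution of $X$, whose frontiers are at least $c\sigma^2$ apart. Thus $R_\infty\ge c\sigma^2$.

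*The term $(\sigma n^{-1}\log n)^{2/5}$.* We may assume that $b^5=\sigma n^{-1}\log n$, since otherwise this term is less than $\sigma^2$. Form $L\asymp1/b$ sets $\mathcal Y_j$, each by making one smooth inward dent in $D$. The dents are disjoint, with width $b$ and depth $\eta b^2$, where $\eta$ is a small constant. Take $Y$ uniform on $\mathcal Y_j$ and $g=g_0$. The frontiers are at mutual distances at least $c\eta b^2$.

For fixed $x$ near the circle, $F_r=1_{D_r}*(g_0)_\sigma(x)$ is nonnegative and nondecreasing in $r$. It is locally constant where $|r-|x||>\sigma$, and its second derivative is $O(\sigma^{-2})$. Hence $\partial_rF_r\le C\sigma^{-1}F_r^{1/2}$, and
$$0\le(1_D-1_{\mathcal Y_j})*(g_0)_\sigma\le C\eta b^2\sigma^{-1}F_{1/2}^{1/2}.$$
The middle expression vanishes outside a set of area $O(b\sigma)$, and normalization changes the densities by a factor $1+O(\eta b^3)$. The $\chi^2$ divergence from the undented model is therefore at most $C\eta^2b^5/\sigma=C\eta^2n^{-1}\log n$.

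Since $L\ge n^{1/6}$, the Kullback–Leibler divergences for the whole sample are at most $\frac14\log L$ when $\eta$ is small. By Fano's inequality (Tsybakov 2009, chap. 2), every rule for identifying $j$ then has average error probability at least $\frac12$. Hence $R_n\ge cb^2$.

*The term $\sigma N^{-(s-1)/(2s+5)}$.* Let $V_0$ be smooth, odd and compactly supported, with $V_0(z)=z_1$ near 0. Put $m=N^{1/(2s+5)}$ and $v(z)=\eta m^{-s}V_0(mz)$. For small $\eta$, both $g_0$ and $g_0+v$ satisfy (C$_2$) after centering. Their modes are at distance $\eta m^{1-s}/(2c_2)$.

Since $\int v=0$, the function $1_D*v_\sigma$ is supported within $C\sigma/m$ of the circle. There $1_D*(g_0)_\sigma\ge1/3$. The Fourier transform of $1_D$ is $O(|\xi|^{-3/2})$, and the transform $\hat V_0$ is $O(|\xi|)$ at the origin. By Plancherel's theorem, the $\chi^2$ divergence between the two distributions of $X$ is at most
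$$C\eta^2m^{-2s-4}\int|\xi|^{-3}|\hat V_0(\sigma\xi/m)|^2\,d\xi\le C\eta^2\sigma m^{-2s-5}=C\eta^2/n.$$
For small $\eta$, the two distributions of the sample are at total variation distance less than $\frac12$. They cannot assign probability $\frac34$ to disjoint events, so $R_n\ge c\sigma m^{1-s}$. This completes the proof of (10).
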